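# Online Fair Division: the cost of strategy-proofness when agents watch

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a strategy-proof mechanism for online fair division can balance its allocation when agents see the outcome of each round before bidding again. Agents declare only which items they like, every wanted item goes to a bidder, and envy is counted in liked items. The answer depends on the largest ratio $\rho$ between two positive utilities of an agent. With two agents, bounded envy ex post is achievable if and only if $\rho\le 2$. For any fixed number of agents and any fixed $\rho>2$, the best possible expected peak envy over $m$ items is $\Theta(\log m)$. With unrestricted utilities, the root mean square envy must be $\Omega(\sqrt m/\log m)$ on some instance.

## 1 Introduction

A food bank hands out donations as they arrive. It wants charities to ask for what they can use, and it wants none of them to fall far behind. Aleksandrov, Aziz, Gaspers and Walsh [2015] proposed one mechanism for each goal. Their LIKE mechanism is strategy-proof, but its envy can grow like $\sqrt m$ over $m$ items. Their BALANCED LIKE mechanism keeps envy within one item. It is strategy-proof for two agents with 0/1 utilities, but not with a third agent or with unequal positive utilities. They suggest using it when donations can be bundled into packages of similar value.

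This leaves two questions. How similar must the packages be? And if they are not similar enough, how much better than LIKE can a strategy-proof mechanism do? We study these questions for agents who can react to earlier allocations, as any charity taking deliveries can. For two agents, the answer to the first is exactly a factor of 2. For the second, we prove lower bounds on all mechanisms in the model, and give a new mechanism that matches the bound for bounded utility ratios.

## 2 Online fair division

There are $k\ge2$ agents with additive utilities, and items $1,\dots,m$ arrive in order. An agent *likes* an item if her utility for it is positive. She is *sincere* if she bids for exactly the items she likes.

When item $t$ arrives, the mechanism sees the set of agents bidding for it. It must give the item to one of them, and discards it if there are none. It may randomize and may know $m$, but it does not know later bids. LIKE picks a bidder uniformly at random. BALANCED LIKE picks uniformly among the bidders who hold the fewest items.

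We measure fairness under sincere bidding. Among the first $t$ items, consider those that agent $i$ likes. Her *envy* $e_{ij}(t)$ is the number of these given to $j$ minus the number given to her. With 0/1 utilities this is the usual envy ex post. The *peak envy* is the maximum of $e_{ij}(t)$ over all $i\ne j$ and $t\le m$. A mechanism is *envy free ex ante* if no agent's expected utility for another agent's bundle exceeds her expected utility for her own.

Our lower bounds use very simple instances. Each item is either *contested*, meaning that agents 1 and 2 like it and nobody else does, or *unwanted*. Positive utilities can be taken to be 1. We write $D_t$ for the number of items held by agent 1 after item $t$, minus the number held by agent 2. The peak envy is then $\max_t|D_t|$.

## 3 Strategy-proofness

A *history* lists the bids and winners of the items so far. We only consider histories that have positive probability given their bids.

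**Definition 1.** A mechanism is *$\rho$-strategy-proof* if the following holds whenever all utilities lie in $\{0\}\cup[1,\rho]$ and the other agents are sincere. An agent who knows the instance, and who may choose each bid as a function of the history, maximizes her expected utility by being sincere.

LIKE is $\rho$-strategy-proof for every $\rho$, since a bid has no effect on later rounds. The dependence on the history matters, as the next example shows.

**Example 1.** Two agents take turns on the items for which both bid, and a secret coin decides who starts. Envy is at most 1. For bids fixed in advance, the probability of each item is the same as under LIKE, so no such bids beat sincerity. Now let agent 2 like three items, and let agent 1 have utility 1 for the first and third only. Sincerity gives agent 1 utility 1. If she wins the first item, however, she can bid for the second, lose it, and so win the third. This raises her expected utility to $3/2$.

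To prove a mechanism $\rho$-strategy-proof, it suffices by backward induction to check single deviations: in every state, a sincere bid must be best for an agent who will be sincere afterwards.

All our lower bounds start from the following lemma. Fix a history $h$ of the items before $t$, and a set $\Lambda$ of later items. The items in $\Lambda$ will be contested and the other later items unwanted. Let $p$ be the probability, given $h$, that agent 1 wins $t$ if it is contested. Let $W_{12},W_1,W_2,W_\emptyset$ be the expected number of items in $\Lambda$ that she wins, given $h$, when the subscript is the set of bidders for $t$.

**Lemma 1.** *In every $\rho$-strategy-proof mechanism,*
$$-\frac p\rho\;\le\;W_{12}-W_\emptyset\;\le\;\frac{1-p}\rho .$$

**Proof.** Choose utilities for the earlier items that make the bids in $h$ sincere. Give agents 1 and 2 utility $\rho$ for each item in $\Lambda$. We consider deviations that change only the bid for $t$, and only after $h$.

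Suppose first that nobody likes $t$. Neither agent may gain by bidding for it. Agent 2 wins the items in $\Lambda$ that agent 1 does not, so $W_1\le W_\emptyset\le W_2$.

Suppose next that both have utility 1 for $t$. Neither may gain by abstaining, so $p+\rho W_{12}\ge\rho W_2$ and $1-p-\rho W_{12}\ge-\rho W_1$. Combining these inequalities gives the claim. $\Box$

## 4 Bounded envy

We begin with two agents. The TWO TOKEN mechanism starts by giving each agent a token. Whenever an item receives a bid, one of the two tokens is drawn uniformly at random. If both agents bid, the holder of this token gets the item. If only one bids, she gets it. In either case, the drawn token ends up with the agent who did not get the item.

**Theorem 1.** *With two agents, TWO TOKEN is 2-strategy-proof and its peak envy is always at most 1.*

**Proof.** By symmetry, consider agent 1, and let $n$ be her number of tokens. The inequality $e_{12}\le n-1$ holds initially. If she loses a contested item, both sides rise by 1. If she wins an item, the left side falls by 1 and the right by at most 1. An item that only agent 2 likes leaves $e_{12}$ unchanged and does not lower $n$. Hence $e_{12}\le1$ throughout.

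She wins a contested item with probability $p=n/2$. The expected value of $p$ after the next item is as follows.

| bidders | both | agent 1 | agent 2 | neither |
|---|---|---|---|---|
| expected new $p$ | $1/2$ | $p/2$ | $(1+p)/2$ | $p$ |

Whatever agent 2 does, a bid by agent 1 lowers this expectation by $p/2$. All four maps are affine with slopes in $[0,1]$, and the first is constant. So among later items, her bid affects only her chance of the next contested one, which it lowers by between $0$ and $p/2$. This costs her between $0$ and $p$ in utility. The bid gains her at least $p$ if she likes the current item, and nothing otherwise. $\Box$

No mechanism can extend this to a larger ratio, even if we relax the bound of 1 to any other constant.

**Theorem 2.** *Let $\rho>2$. For every $\rho$-strategy-proof mechanism, there is an instance with $m$ items on which, with positive probability, the peak envy is at least $\sqrt{m(\rho-2)/(5\rho)}$.*

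**Proof.** Suppose the peak envy never exceeds $b$. Clearly $b\ge1$. We build a history one item at a time. If agent 1 has a positive probability of winning the next item when it is contested, we make it contested and let her win. Otherwise we make it unwanted. There are at most $b$ contested items, so the unwanted items form at most $b+1$ runs.

Consider a run of length $n$. For $0\le s\le n$, follow our history through the first $s$ items of the run, and then make its remaining $n-s$ items contested. Let $V_s$ be the expected number of these that agent 1 wins. She wins the first of them with probability 0, so Lemma 1 gives $V_s\le V_{s+1}+1/\rho$. As $V_n=0$, we get $V_0\le n/\rho$.

Contesting the whole run therefore lowers $D$ by at least $n(1-2/\rho)$ in expectation. This cannot exceed $2b$. Hence
$$m\le b+(b+1)\frac{2b\rho}{\rho-2}\le\frac{5b^2\rho}{\rho-2}.\qquad\Box$$

The same bound holds for the envy in the final allocation, since we can make every item after the peak unwanted.

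## 5 Expected envy

The outcome in Theorem 2 may be very unlikely. We now show that envy is unbounded in typical runs too.

We use the following inequality of Burkholder [1966]. There is an absolute constant $C$ such that, for every martingale $M_0,\dots,M_n$ and every $\lambda>0$,
$$\Pr\Big[\sum_s(M_s-M_{s-1})^2>\lambda^2\Big]\le\frac{C\,\mathbb E|M_n|}{\lambda}.$$

**Theorem 3.** *Let $\rho>2$, and let $m$ be sufficiently large in terms of $\rho$. Every $\rho$-strategy-proof mechanism has expected peak envy at least $\frac{\rho-2}{20}\ln m$ on some instance with $m$ items.*

**Proof.** Make each item contested independently with probability $1/2$, and unwanted otherwise. It suffices to prove the bound on average over these instances. Put
$$H=\Big\lfloor\frac{\rho-2}{8}\ln m\Big\rfloor,\qquad\theta=\frac{\rho-2}{2(\rho-1)} .$$
We may assume $\mathbb E|D_m|\le H$, as otherwise we are done. Let $p_t$ be the probability, given the history before $t$, that agent 1 wins $t$ if it is contested. Let $x_t=\max(0,\theta-p_t)$.

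We first show that the $x_t$ have a small sum. Reveal whether item 1 is contested, then its winner, then whether item 2 is contested, and so on. The conditional expectations of $D_m$ form a martingale. Revealing whether $t$ is contested moves it by $\pm a_t/2$, where
$$a_t=2p_t-1+2\,\mathbb E_\Lambda[W_{12}-W_\emptyset].$$
By Lemma 1,
$$a_t\le 2p_t-1+\frac{2(1-p_t)}\rho=2\Big(1-\frac1\rho\Big)(p_t-\theta).$$
Since $\rho>2$, this gives $|a_t|\ge x_t$. Apply Burkholder's inequality with $\lambda=m^{1/10}$. With probability $1-o(1)$ we have $\sum_t x_t^2\le4m^{1/5}$, and so $\sum_t x_t\le2m^{3/5}$ by Cauchy–Schwarz.

We next compare $D$ with a random walk. Generate the winners from independent uniform variables $U_t\in[0,1]$, giving a contested item to agent 1 when $U_t\le p_t$. Call $t$ *exceptional* if $p_t<U_t\le\theta$. This has conditional probability $x_t$. The number of exceptional items minus $\sum_t x_t$ thus has mean 0 and variance at most $m$. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $3m^{3/5}$ exceptional items.

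Let $Y_t=0$ if $t$ is unwanted. Otherwise let $Y_t=1$ if $U_t\le\theta$, and $Y_t=-1$ if not. The $Y_t$ are independent and identically distributed, and $D_t-D_{t-1}\ge Y_t$ unless $t$ is exceptional.

Cut the items into blocks of length $\ell=\lceil4\rho H\rceil$. Call a block *lucky* if the $Y_t$ in some prefix of it sum to $H$. To bound the probability of this, consider the walk with the probabilities of $+1$ and $-1$ exchanged. It has drift $1/(2(\rho-1))$, so its expected time to reach $H$ is $2(\rho-1)H$. By Markov's inequality, it reaches $H$ within $\ell$ steps with probability at least $1/2$. Exchanging the probabilities back multiplies the probability of each path from $0$ to $H$ by
$$\Big(\frac\theta{1-\theta}\Big)^H=\Big(\frac{\rho-2}\rho\Big)^H\ge e^{-2H/(\rho-2)}\ge m^{-1/4}.$$

The $\lfloor m/\ell\rfloor$ blocks are therefore lucky independently, each with probability at least $m^{-1/4}/2$. With probability $1-o(1)$, at least $m^{2/3}$ are lucky, and so some lucky block contains no exceptional item. In that block $D$ rises by at least $H$, which forces $\max_t|D_t|\ge H/2$. The expected peak envy is thus at least $(1-o(1))H/2$. $\Box$

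## 6 A matching mechanism

We now match Theorem 3 for any fixed number of agents. The obvious approach is to make lucky agents repay their luck gradually. The difficulty is that an agent could then repay with items that she does not want. To prevent this, we also rank agents by how recently they have bid, and we collect repayments only among agents who are tied in this ranking. A bid that changes a repayment then costs more in rank than it can save.

The FORGETFUL LIKE mechanism has parameters
$$\beta=\frac1{8\rho k^2},\qquad N=\big\lceil2^{17}\beta^{-2}\ln(km)\big\rceil,\qquad c=\frac1N,\qquad R=\frac{\beta N}{16},$$
and $\gamma=1/(1-(1-c)^N)\le2$. We pretend that everybody has bid for dummy items $0,-1,-2,\dots$. Agent $i$ has an *account* $Z_{i,\tau}$ for each item $\tau$ for which she has bid. Accounts start at 0. An account is *frozen* once its absolute value exceeds $R/2$.

When item $t$ receives a nonempty set $S$ of bids, the mechanism does the following.

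1. Mark each earlier item independently with probability $c$, using fresh coins. Let $T_i$ be the latest marked item for which $i$ bid. Let $Z_i=Z_{i,T_i}$, and let $y_i$ be the expectation of $Z_i$ over the marks.

2. For $i\in S$, let $r_i=\sum_{j\in S}\operatorname{sgn}(T_j-T_i)$. Let $\bar Z_i$ be the average of $Z_j$ over the $j\in S$ with $T_j=T_i$. Give the item to $i$ with probability
$$p_i=\frac1{|S|}+\beta r_i-c\,(Z_i-\bar Z_i).\tag{1}$$

3. For $i\in S$, let $X_i$ indicate that she won, and define her *luck* as
$$\xi_i=X_i-p_i-c\,(Z_i-y_i).$$
Open the account $Z_{i,t}$. Add $\gamma\xi_i$ to the accounts of her $N$ latest bids, including this one, skipping any that are frozen.

By induction, $|\xi_i|\le2$ and every account has absolute value at most $R/2+4\le R$. Note that $cR=\beta/16$. The numbers in (1) sum to 1 and are at least $1/k-\beta k\ge7/(8k)$, so the mechanism is well defined.

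Given the past and the current bids, $\xi_i$ has mean 0. Hence **every account is a martingale, whatever the agents bid.**

**Theorem 4.** *For every $k\ge2$ and $\rho\ge1$, FORGETFUL LIKE is $\rho$-strategy-proof. It is envy free ex ante for utilities in $\{0\}\cup[1,\rho]$.*

**Proof.** Fix the state before item $\tau$. We compare agent $i$ bidding for $\tau$ with her abstaining, all other bids being fixed. Let $t$ be a later item that she likes, and suppose she bids for $n$ items strictly between $\tau$ and $t$.

Condition on the marks drawn at $t$, which are independent of the accounts at that time. The marks and bids determine every $T_j$, and (1) is then affine in the accounts. In both scenarios, her probability of winning $t$ is therefore given by (1) with each account replaced by its present value, or by 0 if it is not yet open.

Her bid for $\tau$ changes no $T_j$ with $j\ne i$. It changes $T_i$ only if $\tau$ is marked and her $n$ intervening items are not. This has probability $c(1-c)^n$. In that case her bid moves $T_i$ forward to $\tau$, so no term of $r_i$ increases. There are two cases.

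- No other bidder for $t$ is tied with her in either scenario. Then the last term of (1) is 0 in both.
- Some other bidder is tied with her in one scenario. Then $\beta r_i$ falls by at least $\beta$, while the last term changes by at most $4cR=\beta/4$.

In neither case does her bid raise her probability of winning $t$. It lowers this probability by at most $2\beta(k-1)+\beta/4\le2\beta k$.

Since $\sum_n c(1-c)^n=1$, the bid costs her between $0$ and $2\rho\beta k=1/(4k)$ in later utility. It gains her at least $7/(8k)$ if she likes $\tau$, and nothing otherwise. So sincerity is optimal.

For envy freeness, fix $i\ne j$. Accounts have mean 0, so on an item that both like, $j$'s probability exceeds $i$'s by $\beta\,\mathbb E[r_j-r_i]\le2\beta k\Pr[T_i>T_j]$. If $T_i>T_j$, then $T_i$ is an item that $i$ likes and $j$ does not. In expectation, each such item serves as $T_i$ for at most one of her later bids. It thus contributes at most $2\rho\beta k=1/(4k)$ to her ex ante envy, and at least $7/(8k)$ to her own utility. $\Box$

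**Theorem 5.** *On every instance, the peak envy of FORGETFUL LIKE is $O(\rho k^2\log(km))$ with probability at least $1-m^{-3}$. The same bound holds in expectation and in root mean square.*

**Proof.** An account receives at most $N$ increments, each of size at most 4. By the maximal form of Azuma's inequality, it freezes with probability at most
$$2\exp\big(-R^2/(128N)\big)\le2(km)^{-4}.$$
An agent's dummy accounts only take values also taken by the account of her first real bid. So the probability that any account freezes is at most $2(km)^{-3}$. We stop the process if this happens.

The account of an agent's $(n+1)$th latest bid has weight $c(1-c)^n$ in $y_i$. By the choice of $\gamma$, each bid by $i$ therefore changes $y_i$ by
$$\Delta y_i=\xi_i-cy_i .$$
Other items leave $y_i$ unchanged.

Fix $i\ne j$. At any time, let $q$, $q'$ and $g$ be the probabilities that fresh marks would give $T_i<T_j$, $T_i>T_j$ and $T_i=T_j$. An item for which at least one of the two agents bids multiplies all three by $1-c$. It then adds $c$ to $g$ if both bid, to $q$ if only $j$ does, and to $q'$ if only $i$ does.

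Put $y=y_j-y_i$, so that $c|y|\le\beta/8$. Define the potential
$$\Phi=e_{ij}-gy-\tfrac12\beta Nq+3\beta kNq' ,$$
which starts at 0. Let $\Delta$ be its change in one step. We claim that, conditionally on the past, there is a $w\in[0,1]$ with
$$\mathbb E\Delta\le-\beta w/4,\qquad\mathbb E|\Delta|\le6w,\qquad|\Delta|\le6.\tag{2}$$
If neither agent bids, take $w=0$. There are three other cases. In each we use $\beta k\le1/16$.

*Both bid.* Take $w=q+q'$. The definitions of $p_i$ and $\xi_i$ give
$$X_j-X_i=\Delta y+G,\qquad\text{where }G=\beta(r_j-r_i)+c(\bar Z_j-\bar Z_i).$$
We always have $|G|\le2\beta k$. If $T_i=T_j$ then $G=0$. If $T_i<T_j$ then $r_i-r_j\ge2$, and so $G\le-\beta$. Now
$$\Delta=(1-c)w\,\Delta y-cwy+G+\tfrac12\beta q-3\beta kq' .$$
Since $\mathbb E\Delta y=-cy$,
$$\mathbb E\Delta\le\tfrac14\beta w+(-\beta q+2\beta kq')+\tfrac12\beta q-3\beta kq'\le-\tfrac14\beta w .$$
Also $|\Delta-G|\le5w$, and $G\ne0$ with probability at most $w$. This gives (2).

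*Only $j$ bids.* Take $w=1-q=g+q'$. Then
$$\Delta=-(1-c)g(\xi_j-cy_j)+cgy-\tfrac12\beta w-3\beta kq' .$$
Hence $\mathbb E\Delta\le\frac3{16}\beta w-\frac12\beta w\le-\frac14\beta w$, and $|\Delta|\le6w$.

*Only $i$ bids.* Take $w=1$. Then
$$\Delta=-X_i+(1-c)g(\xi_i-cy_i)+cgy+\tfrac12\beta q+3\beta k(1-q').$$
As $\mathbb EX_i\ge7/(8k)\ge7\beta k$, we get $\mathbb E\Delta\le-4\beta k+\frac{11}{16}\beta\le-\frac14\beta$. Again $|\Delta|\le6$. This proves the claim.

Let $\lambda=\beta/144$. By (2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda\Delta}\le1-\lambda\beta w/4+36\lambda^2w=1 .$$
So $e^{\lambda\Phi}$ is a nonnegative supermartingale starting at 1. The probability that $\Phi$ ever exceeds $4\ln(km)/\lambda$ is therefore at most $(km)^{-4}$.

Finally, $e_{ij}\le\Phi+2R+\beta N/2\le\Phi+\beta N$. We take a union bound over the pairs $i,j$ and the event of freezing. With probability at least $1-m^{-3}$, the peak envy is at most
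$$576\ln(km)/\beta+\beta N=O(\rho k^2\log(km)).$$
The bounds on the moments follow because envy never exceeds $m$. $\Box$

For fixed $k$, $\rho\ge3$ and $m$ large in terms of $\rho$, Theorems 3 to 5 show that the optimal expected peak envy is $\Theta(\rho\log m)$.

## 7 General utilities

Suppose now that the ratio between utilities is unbounded. Under LIKE, each $e_{ij}$ is bounded above by a martingale with steps of size at most 1. For fixed $k$, its peak envy is thus $O(\sqrt m)$ in root mean square. Little improvement on this is possible.

**Theorem 6.** *Let $m=2^L$ with $L\ge1$. If a mechanism is $\rho$-strategy-proof for every $\rho$, then on some instance with $m$ items the root mean square of the final envy is at least $\sqrt m/(27L)$.*

**Proof.** Letting $\rho\to\infty$ in Lemma 1 gives $W_{12}=W_\emptyset$. Consider any history $h$ and any set $\Lambda$ of later contested items. Apply this identity to the items of $\Lambda$ one at a time, earliest first. We find that agent 1's expected number of wins in $\Lambda$ is
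$$\sum_{\tau\in\Lambda}v_\tau(h),\tag{3}$$
where $v_\tau(h)$ is her probability of winning $\tau$ if it is the first contested item after $h$.

The mechanism must therefore schedule its repayments without knowing how many items will be contested. We make this number hard to predict at every time scale.

Arrange the dyadic intervals of $\{1,\dots,m\}$ in a binary tree, and let $\varepsilon=1/(8\sqrt L)$. We give each node $I$ a density $\pi(I)$, starting with $1/2$ at the root. Call $I$ *active* if $|\pi(I)-\frac12|\le\frac14$. A node $J$ with parent $J^+$ has density $\pi(J^+)+\varepsilon\sigma_J$ if $J^+$ is active, and $\pi(J^+)$ otherwise. The $\sigma_J$ are independent uniform signs. Given the signs, each item $t$ is contested independently with probability $\pi(\{t\})$, and is unwanted otherwise.

Densities lie in $[1/8,7/8]$ and form a martingale along each branch. If a leaf is active, so are all its ancestors. By Chebyshev's inequality, each leaf is active with probability at least $1-16L\varepsilon^2=3/4$.

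Define $p_t$ as in Theorem 3. We bound $\mathbb ED_m^2$ in two ways, each time using the orthogonality of martingale increments.

First, reveal all the signs, and then the status and winner of each item in turn. Since $W_{12}=W_\emptyset$, the two possible statuses of $t$ give conditional expectations of $D_m$ that differ by $2p_t-1$. As $\pi(1-\pi)\ge1/10$,
$$\mathbb ED_m^2\ge\frac1{10}\sum_t\mathbb E(2p_t-1)^2.\tag{4}$$

Second, reveal the whole set $\Lambda$ of contested items, and then the winners in turn. Suppose $t$ is contested and $0<p_t<1$. By (3), its two possible winners give conditional expectations of $D_m$ that differ by $2A_t$, where
$$A_t=1+\sum_{\tau\in\Lambda,\ \tau>t}d_\tau$$
and the coefficients $d_\tau$ depend only on the history before $t$. This step has conditional variance $4p_t(1-p_t)A_t^2$.

To estimate $A_t^2$, condition only on the history before $t$, on $t$ being contested, and on the signs of the nodes that meet $\{1,\dots,t\}$. Suppose the leaf $\{t\}$ is active. The items after $t$ split into at most $L$ dyadic intervals $J$ whose parents contain $t$. These parents are active, and the signs $\sigma_J$ are still independent and uniform.

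Write $d_J=\sum_{\tau\in J}d_\tau$. Given the signs $\sigma_J$ as well, the mean of $A_t$ is $1+\sum_Jd_J(\pi(J^+)+\varepsilon\sigma_J)$. By Jensen's inequality, the conditional mean of $A_t^2$ is at least
$$Q=\Big(1+\sum_Jd_J\pi(J^+)\Big)^2+\varepsilon^2\sum_Jd_J^2 .$$
Applying Cauchy–Schwarz to the identity
$$1=\Big(1+\sum_Jd_J\pi(J^+)\Big)-\sum_J(\varepsilon d_J)\frac{\pi(J^+)}\varepsilon$$
gives $Q\ge1/(1+L/\varepsilon^2)\ge1/(65L^2)$. Item $t$ is contested with conditional probability at least $1/8$, so
$$\mathbb ED_m^2\ge\frac1{520L^2}\sum_t\mathbb E\big[4p_t(1-p_t)\,\mathbf 1[\{t\}\text{ is active}]\big].\tag{5}$$

Since $(2p-1)^2+4p(1-p)=1$, inequalities (4) and (5) give $(10+520L^2)\,\mathbb ED_m^2\ge3m/4$. Hence $\mathbb ED_m^2\ge m/(27L)^2$, and some fixed instance attains this bound. $\Box$

For other values of $m$, padding with unwanted items gives the bound $\Omega(\sqrt m/\log m)$.

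## 8 Related work

The model and the two original mechanisms are from Aleksandrov et al. [2015]. The closest later work is by Aleksandrov and Walsh [2019]. They characterize the mechanisms that are strategy-proof for general utilities when bids are fixed in advance: an agent's probability for an item cannot depend on her earlier bids. Lemma 1 is a conditional and quantitative version of this idea. Their condition does not by itself force envy to grow, as Example 1 shows.

Benadè et al. [2018] show that envy of order about $\sqrt m$ is unavoidable when an adaptive adversary chooses cardinal utilities. Halpern et al. [2025] and Cohen, Teh and Wooldridge [2026] prove limits for instances fixed in advance. These lower bounds do not involve incentives, and they depend on items having different values. Ours hold on fixed instances in which two agents have identical 0/1 utilities, so they are caused by incentives alone.

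Offline, strategy-proofness is compatible with envy of at most one item for 0/1 utilities [Halpern et al., 2020; Babaioff et al., 2021]. Babaioff et al. also treat utilities close to 0/1. Fikioris, Agarwal and Tardos [2021] bound the gain from manipulating a divisible analogue of BALANCED LIKE.

Several of our ingredients have earlier sources. TWO TOKEN combines the Ehrenfest urn with the chips used in models of favour trading [Möbius, 2001]. Sadok, Campista and Costa [2021] use exponentially fading penalties for past consumption. Linear feedback on accumulated luck is in the spirit of the self-balancing walk of Alweiss, Liu and Sawhney [2021]. The random tree of densities in Theorem 6 adapts the lower bound construction of Qiao and Valiant [2019] for selective prediction.

## 9 Conclusions

We have measured what strategy-proofness costs in envy when agents can react to the allocation. Table 1 collects the results.

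| utility ratio | worst case peak envy | root mean square peak envy |
|---|---|---|
| $\rho\le2$, $k=2$ | $1$ | $1$ |
| $\rho\le2$, $k\ge3$ | not settled here | $O(\log m)$ |
| $2<\rho<\infty$ | $\Omega(\sqrt m)$ | $\Theta(\log m)$ |
| unrestricted | $\Omega(\sqrt m)$ | $\Omega(\sqrt m/\log m)$ and $O(\sqrt m)$ |

*Table 1: Optimal envy, counted in liked items, of mechanisms that are strategy-proof as in Definition 1, for fixed $k$ and $\rho$.*

For a food bank serving two charities, packages within a factor of two in value are enough for both sincere bidding and a balanced allocation. With any fixed factor and any fixed number of charities, the imbalance need only grow logarithmically, although our constants are too large for practical use.

We leave three questions open. Is bounded envy possible with three or more agents when $\rho\le2$? What is the right dependence on $k$ in Theorem 5? And is the logarithmic factor in Theorem 6 necessary?
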